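# A Convergence–Divergence Dichotomy for Distributed Filtering under Mismatched Noise Covariances with Stationary Ergodic Plants and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when the consensus-on-measurement distributed filter converges under mismatched noise covariances. The plant, the sensors, the covariances and the communication topology are assumed to form a stationary ergodic process with finite logarithmic moments, and the filter starts from a positive definite covariance. Two conditions on the nominal model are identified: the modes that a node never observes decay exponentially, and no mode beyond the reach of the nominal process noise has Lyapunov exponent zero. If both hold, the nominal performance index and the estimation error covariance approach stationary limits almost surely and exponentially fast. If either fails, and the actual process noise covariance is positive definite with positive probability, the trace of the estimation error covariance tends to infinity in probability. No invertibility, stabilizability or connectivity is assumed. The sufficient condition of Lyu et al. for constant parameters thus becomes a necessary and sufficient condition for random ones. In addition, the estimation error covariance is bounded through the nominal index at every time step and under arbitrary switching of the topology. This bound requires a constant nominal plant without uncontrollable unit-circle modes, bounded measurement information and bounded mismatch. Finally, the steady-state trace bound for constant parameters is put in a sharp form.

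## I. Introduction

In a sensor network without a fusion center, each node estimates the state of a common plant from the messages of its neighbors. A standard method is the consensus-on-measurement distributed filter (CMDF) [2], [3]. Its nodes average their measurement information for a few rounds and then perform a Kalman correction. For exactly known noise covariances, Qian et al. described its steady state on a fixed graph, first for time-invariant plants [4] and later for periodic plants [5].

The covariances programmed into a filter are rarely the actual ones. For a single filter and a time-invariant plant, the resulting divergence phenomena were studied by Fitzgerald [6], Sangsuk-Iam and Bullock [7], and Willems and Callier [8]. Costa and Astolfi [9] gave algebraic stability tests in that setting. For time-varying plants they characterized the weaker property that the error does not diverge exponentially. Zhou and Fang [10] obtained sufficient conditions for $L_2$-stability with bounded random coefficients.

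The work closest to this paper is that of Lyu, Wen, Shi, Duan and Duan [1], who analyzed CMDF through a standard index, a nominal index and the estimation error covariance. Their convergence theorem [1, Theorem 8] treats constant matrices and a fixed, strongly connected graph. It assumes that the sensors reaching a node make the plant detectable, and that the nominal process noise leaves no uncontrollable mode on the unit circle. Under these assumptions the nominal index and the estimation error covariance both converge. The traces of the two limits are compared in [1, Theorem 9].

When links fail or the plant varies, there is no algebraic Riccati equation and no fixed spectrum to inspect. The theory of nonstabilizable plants in [11], [12], recently revisited by Rawlings et al. [13], is then unavailable. The deterministic time-varying theory [14], [15] needs uniform detectability, which arbitrarily long outages destroy. For stationary ergodic parameters, Bougerol proved convergence of the Riccati recursion under weak observability and controllability [16], and then under almost sure forms of detectability and stabilizability [17]. Kar et al. [18] treated intermittent observations, and Marelli et al. [19] gave mean-square criteria for random measurement equations. At the opposite extreme of zero process noise, Bocquet et al. [20] identified the asymptotic Riccati solution for invertible, sufficiently observed dynamics.

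The results in [16]–[20] concern the Riccati recursion, that is, the nominal index. Under mismatch this index can tend to zero while the actual error diverges (Section VI). We are not aware of an earlier necessary and sufficient condition for convergence of the actual error covariance with general stationary ergodic parameters, even for one sensor. This paper makes three contributions.

1. For stationary ergodic, log-integrable parameters and a positive definite initialization, detectability alone makes the nominal index converge in probability. The limiting filter is then exponentially stable exactly when no uncontrollable mode has Lyapunov exponent zero (**Theorem 2**).

2. In the same setting, these two conditions give almost sure exponential convergence of the estimation error covariance. If either fails and the actual process noise covariance is positive definite with positive probability, this covariance diverges in probability (**Theorem 3**). This is the main result, and it contains [1, Theorem 8].

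3. For a constant nominal plant without uncontrollable unit-circle modes, with bounded information and mismatch, one linear matrix inequality relates the indices at all times and for all topology sequences (**Theorem 1, Corollary 1**). For constant deviations, an exact steady-state trace formula gives a Frobenius-norm bound, which is attained when all parameters are constant (**Theorem 4**).

Section II collects the tools and states the problem, and Section III defines the indices. Section IV compares the indices, and Section V settles their convergence. Section VI gives examples, and Section VII concludes. All proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^\dagger$ is the pseudoinverse. Symmetric matrices carry the semidefinite order, and $\pm A\le B$ means $-B\le A\le B$. For a matrix sequence, $A_{k:s}=A_{k-1}\cdots A_s$ and $A_{s:s}=I$. We set $\log 0=-\infty$ and abbreviate "almost surely" to a.s.

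## II. Preliminaries and Problem Statement

### A. Graph Theory

The network has $N$ nodes. At time $k$ it performs $L_k$ fusion steps, each with its own directed graph and its own nonnegative row-stochastic weight matrix. Let $l_{ij,k}$ be the $(i,j)$ entry of the product of these matrices. For a fixed graph this is the number $l^{(L)}_{ij}$ of [1].

One node $i$ is fixed throughout, and its subscript is omitted. Put $w_{j,k}=Nl_{ij,k}$, so that $w_{j,k}\ge0$ and $\sum_jw_{j,k}=N$. The node *hears* sensor $j$ at time $k$ if $w_{j,k}>0$.

### B. Some Useful Lemmas

Let $\theta$ be an invertible, measure-preserving, ergodic map of a complete probability space. A sequence $(A_k)_{k\in\mathbb Z}$ is *stationary* if $A_k=A_0\circ\theta^k$. This covers constant and i.i.d. sequences, periodic sequences with a uniform random phase, and irreducible finite Markov chains in equilibrium. A stationary sequence is called

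- *log-integrable* if $\mathbb E\log^+\|A_0\|<\infty$;
- *tempered* if $\log^+\|A_k\|=o(|k|)$ a.s. as $|k|\to\infty$;
- *regular* if $A_k=M_{k+1}\hat A_kM_k^{-1}$, where $\hat A_k$ is log-integrable, $M_k>0$ is stationary, and $M_k$, $M_k^{-1}$ are tempered.

Log-integrable sequences are regular, and regular sequences are tempered. Sums and products of tempered sequences are tempered.

**Lemma 1** ([21], [22]). *If $A_k$ is log-integrable, then $\frac1m\log\|A_{m:0}\|$ and $\frac1m\log\|A_{0:-m}\|$ both converge a.s. to the constant*
$$\lambda(A)=\inf_{m\ge1}\tfrac1m\mathbb E\log\|A_{m:0}\|\in[-\infty,\infty).$$

For a regular sequence, both limits exist and equal $\lambda(\hat A)$. This value is again denoted by $\lambda(A)$. The backward growth rate of a vector $z$ is
$$\chi_A(z)=\limsup_{m\to\infty}\tfrac1m\log\|A_{0:-m}^Tz\|\le\lambda(A).$$

The next lemma collects standard facts; see [23] for background.

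**Lemma 2.** *The following statements hold a.s.*

1. *The times at which a stationary event of positive probability occurs have positive density in both directions. The nearest such time on either side of $k$ is at distance $o(|k|)$. The sum of a nonnegative integrable stationary sequence over an interval of length $o(|k|)$ around $k$ is $o(|k|)$.*
2. *Let $g_k,h_k\ge0$ be finite and stationary, with $\mathbb Eh_0<\infty$. If $g_{k+1}\le g_k+h_k$ for all $k$, or $g_k\le g_{k+1}+h_k$ for all $k$, then $g_k=o(|k|)$.*
3. *If $A_k$ is regular and $\lambda(A)<-\alpha<0$, then $C_s=\sup_{k\ge s}e^{\alpha(k-s)}\|A_{k:s}\|$ is finite and tempered.*

Appendix A contains the proof.

**Lemma 3.** *Let $A_k$ be regular and let $G_k\ge0$ be stationary. If the series*
$$W_0=\sum_{s\le0}A_{0:s}G_{s-1}A_{0:s}^T$$
*converges with positive probability, then it converges a.s. If in addition, with positive probability, $\chi_A(z)<0$ for every $z\in\ker W_0$, then $\lambda(A)<0$.*

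Appendix B contains the proof. The lemma is modeled on a criterion of Bougerol and Picard [24], and its last step is the block-triangular argument of Furstenberg and Kifer [25].

### C. Problem Statement

The plant and the sensors obey
$$x_{k+1}=F_kx_k+\omega_k,\qquad y_{j,k}=H_{j,k}x_k+\nu_{j,k},\quad j=1,\dots,N,\tag{1}$$
with $x_k\in\mathbb R^n$. All matrices and weights may be random. Conditionally on their entire sequence, the noises and the initial estimation error are zero-mean and mutually uncorrelated. The conditional covariances of $\omega_k$ and $\nu_{j,k}$ are $Q_k\ge0$ and $R_{j,k}>0$.

The filter uses the nominal covariances
$$Q^u_k=Q_k+\Delta Q_k\ge0,\qquad R^u_{j,k}=R_{j,k}+\Delta R_{j,k}>0.$$
After the fusion steps, the node holds
$$\Phi^f_k=\sum_jw_{j,k}H_{j,k}^T(R^u_{j,k})^{-1}H_{j,k},\qquad V_k=\sum_jw_{j,k}H_{j,k}^T(R^u_{j,k})^{-1}y_{j,k}.$$
One correction and one prediction of CMDF update the predicted estimate by
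$$\hat x_{k+1}=F_k\big[\hat x_k+(I+\Sigma^f_k\Phi^f_k)^{-1}\Sigma^f_k(V_k-\Phi^f_k\hat x_k)\big],\tag{2}$$
where $\Sigma^f_k$ is the nominal index defined below. Two problems are addressed.

1. Bound the actual error by the nominal index, uniformly over all topology sequences.
2. Decide exactly when the actual error covariance converges for stationary parameters, and evaluate its limit.

## III. Different Performance Evaluation Indices

The three indices are those of [1], taken in predicted form. Thus $\Sigma^f_k$ stands for $\Sigma^f_{i,k|k-1}$, and likewise for the others. For $P,Q,\Phi\ge0$, define
$$\mathcal R_k(P;Q,\Phi)=F_k(I+P\Phi)^{-1}PF_k^T+Q.\tag{3}$$
Completing the square gives
$$z^T\mathcal R_k(P;Q,\Phi)z=z^TQz+\min_u\big\{\|u\|^2+(F_k^Tz-\Phi^{1/2}u)^TP(F_k^Tz-\Phi^{1/2}u)\big\}.\tag{4}$$
The map (3) is continuous, nondecreasing in $P$ and $Q$, and nonincreasing in $\Phi$. Moreover, $c\mathcal R_k(P;Q,\Phi)=\mathcal R_k(cP;cQ,\Phi/c)$ for $c>0$.

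### A. Standard Performance Evaluation Index

Given the actual covariances, the node would compute
$$\Sigma_{k+1}=\mathcal R_k(\Sigma_k;Q_k,\Phi^s_k),\qquad\Phi^s_k=\sum_jw_{j,k}H_{j,k}^TR_{j,k}^{-1}H_{j,k}.$$

### B. Nominal Performance Evaluation Index

The matrix that the node does compute satisfies
$$\Sigma^f_{k+1}=\mathcal R_k(\Sigma^f_k):=\mathcal R_k(\Sigma^f_k;Q^u_k,\Phi^f_k).\tag{5}$$
From here on, except in Appendices A and B, $A_k$ denotes the closed-loop matrix
$$A_k=F_k(I+\Sigma^f_k\Phi^f_k)^{-1}=F_k-A_k\Sigma^f_k\Phi^f_k.$$
In terms of this matrix, (5) reads
$$\Sigma^f_{k+1}=A_k(\Sigma^f_k+\Sigma^f_k\Phi^f_k\Sigma^f_k)A_k^T+Q^u_k.\tag{6}$$

### C. Estimation Error Covariance

By (1) and (2), the error $e_k=x_k-\hat x_k$ obeys
$$e_{k+1}=A_k\Big(e_k-\Sigma^f_k\sum_jw_{j,k}H_{j,k}^T(R^u_{j,k})^{-1}\nu_{j,k}\Big)+\omega_k.$$
Its covariance $\Sigma^t_k$, conditional on the parameters, therefore satisfies
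$$\Sigma^t_{k+1}=A_k(\Sigma^t_k+\Sigma^f_k\Phi^t_k\Sigma^f_k)A_k^T+Q_k,\tag{7}$$
where
$$\Phi^t_k=\sum_jw_{j,k}^2H_{j,k}^T(R^u_{j,k})^{-1}R_{j,k}(R^u_{j,k})^{-1}H_{j,k}.$$

## IV. Relations among the Three Performance Evaluation Indices

This section is deterministic. The topology may switch arbitrarily, and no detectability is needed.

**Assumption 1.** $F_k=F$ and $Q^u_k=Q^u=DD^T$ are constant, $\Sigma^f_0>0$, and $\Phi^f_k\le\phi I$ for all $k$ and some $\phi>0$.

Any $\phi\ge N\sup_{j,k}\|H_{j,k}^T(R^u_{j,k})^{-1}H_{j,k}\|$ serves all nodes and all topologies at once. Consider the following inequalities in a scalar $\gamma\ge0$ and a symmetric, possibly indefinite, matrix $X$:
$$\begin{bmatrix}X-FXF^T+\gamma Q^u-I&FX\\XF^T&\gamma\phi^{-1}I-X\end{bmatrix}\ge0,\qquad\gamma\Sigma^f_0+X\ge0.\tag{8}$$
The first is a dissipation inequality of the type introduced by Willems [26].

**Theorem 1.** *Let Assumption 1 hold.*

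1. *The inequalities (8) are feasible if and only if $(F,D)$ has no uncontrollable mode on the unit circle.*
2. *Let $(\gamma,X)$ satisfy (8). Suppose that $\pm(\Sigma^t_0-\Sigma^f_0)\le\varepsilon\Sigma^f_0$, and that $\|\Delta Q_k\|\le\delta$ and $\pm(\Phi^t_k-\Phi^f_k)\le\varepsilon\Phi^f_k$ for all $k$. Then, for all $k\ge0$,*
$$\pm(\Sigma^t_k-\Sigma^f_k)\le(\varepsilon+\gamma\delta)\Sigma^f_k+\delta X.\tag{9}$$

Appendix C contains the proof.

**Remark 1.** The condition on $\Phi^t_k$ holds if
$$\|w_{j,k}(R^u_{j,k})^{-1/2}R_{j,k}(R^u_{j,k})^{-1/2}-I\|\le\varepsilon$$
for every sensor that is heard. Thus $\varepsilon$ measures incomplete consensus and measurement mismatch together. For $Q^u>0$ one can take $X=0$, and (9) is elementary. The substance lies in singular $Q^u$, where the actual noise may enter directions that the filter regards as noise-free.

**Corollary 1.** *Let Assumption 1 hold, let $(F,D)$ have no uncontrollable mode on the unit circle, and fix $\Sigma_0,\Sigma^t_0>0$. Suppose that, for some $\kappa\ge1$ and all $j,k$,*
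$$\kappa^{-1}I\le Q_k\le\kappa I,\qquad\kappa^{-1}R^u_{j,k}\le R_{j,k}\le\kappa R^u_{j,k},\qquad w_{j,k}\in\{0\}\cup[\kappa^{-1},N].$$
*Then there is a constant $C$, independent of $k$ and of the topology sequence, such that*
$$\Sigma^f_k\le C\Sigma_k\le C^2\Sigma^t_k\le C^3(I+\Sigma^f_k).\tag{10}$$

Appendix D contains the proof.

**Remark 2.** Under Corollary 1, for any law of the topology and any $p>0$, the $p$th moments of the three indices are either all bounded in $k$ or all unbounded. The standard index is an ordinary Riccati iterate with a random measurement equation. Mean-square criteria for such iterates, for example those in [19], therefore also apply to the mismatched distributed filter.

## V. Convergence Analysis

Assumption 1 is not used in this section.

**Assumption 2.** The weights $w_{j,k}$ are stationary. The sequences $F_k$, $H_{j,k}$, $Q_k$, $Q^u_k$, $R_{j,k}$, $R^u_{j,k}$ and $(R^u_{j,k})^{-1}$ are stationary and log-integrable. The filter starts from a positive definite prior or posterior matrix. That is, $\Sigma^f_0>0$, or $\Sigma^f_0=F_{-1}\Sigma^\circ F_{-1}^T+Q^u_{-1}$ with $\Sigma^\circ>0$. The matrix $\Sigma^t_0\ge0$ is arbitrary.

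The second initialization is the one in [1], shifted by one time step.

The states that the node never observes from time $k$ on form the subspace
$$\mathcal N_k=\{x:\ \Phi^f_tF_{t:k}x=0\text{ for all }t\ge k\}.$$
Let $\Pi_k$ be the orthogonal projector onto $\mathcal N_k$. Since $F_k\mathcal N_k\subseteq\mathcal N_{k+1}$, the stationary sequence $F_k\Pi_k$ has the products $F_{k:s}\Pi_s$ for $k>s$. The directions that past nominal process noise never reaches form the subspace
$$\mathcal U=\{z:\ Q^u_{s-1}F_{0:s}^Tz=0\text{ for all }s\le0\}.$$
Convergence is governed by two conditions.

**(D)** *Detectability:* $\lambda(F\Pi)<0$.

**(N)** *No neutral uncontrollable mode:* a.s., $\chi_F(z)\ne0$ for every $z\in\mathcal U$.

**Remark 3.** For constant parameters, $\mathcal N_k$ is the unobservable subspace and $\mathcal U$ is the orthogonal complement of the controllable subspace. The rates $\chi_F(z)$, $0\neq z\in\mathcal U$, are the logarithms of the moduli of the uncontrollable eigenvalues. Hence (D) and (N) reduce to the conditions in [1, Assumption 3]. In general, (N) permits exponentially growing uncontrollable modes, which controllability and stabilizability hypotheses exclude.

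### A. The Nominal Index

Let $\bar P_k\ge0$, $k\ge0$, be a reference solution of (5), and define
$$\begin{aligned}\bar F_k&=F_k(I+\bar P_k\Phi^f_k)^{-1},&\tilde\Phi_k&=\Phi^f_k(I+\bar P_k\Phi^f_k)^{-1},\\O_k&=\sum_{t=0}^{k-1}\bar F_{t:0}^T\tilde\Phi_t\bar F_{t:0},&Y_k&=\bar F_{k:0}(I+O_k)^{-1}\bar F_{k:0}^T.\end{aligned}\tag{11}$$
Note that $0\le\tilde\Phi_k\le\Phi^f_k$.

**Proposition 1.** *Let $P_k\ge0$ be another solution of (5), and put $\Delta_k=P_k-\bar P_k$. Then*
$$\Delta_k=\bar F_{k:0}(I+\Delta_0O_k)^{-1}\Delta_0\bar F_{k:0}^T,\tag{12}$$
$$\det(I+\Delta_0O_k)=\prod_{t=0}^{k-1}\frac{\det(I+P_t\Phi^f_t)}{\det(I+\bar P_t\Phi^f_t)}>0.\tag{13}$$
*If $P_0\ge c\bar P_0$ with $0<c\le1$, then*
$$-c^{-1}(1+\|\bar P_0\|)Y_k\le\Delta_k\le(1+\|P_0\|)Y_k.\tag{14}$$

Identities of the form (12) are classical; see [27, Ch. 14] and [20]. Appendix E contains a proof.

**Theorem 2.** *Let Assumption 2 and (D) hold. Then (5) has a tempered stationary solution $\bar\Sigma^f_k\ge0$, not depending on the initialization, with the following properties.*

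1. *$\Sigma^f_k-\bar\Sigma^f_k\to0$ in probability.*
2. *The sequence $\bar F_k=F_k(I+\bar\Sigma^f_k\Phi^f_k)^{-1}$ is regular, and $\lambda(\bar F)\le0$.*
3. *$\lambda(\bar F)<0$ if and only if (N) holds.*

Appendix F contains the proof.

### B. The Estimation Error Covariance

**Theorem 3.** *Let Assumption 2 hold.*

1. *If (D) and (N) hold, then the Lyapunov equation*
$$\bar\Sigma^t_{k+1}=\bar F_k(\bar\Sigma^t_k+\bar\Sigma^f_k\Phi^t_k\bar\Sigma^f_k)\bar F_k^T+Q_k\tag{15}$$
*has exactly one stationary solution, and a.s.*
$$\limsup_{k\to\infty}\frac1k\log\big(\|\Sigma^f_k-\bar\Sigma^f_k\|+\|\Sigma^t_k-\bar\Sigma^t_k\|\big)\le2\lambda(\bar F)<0.\tag{16}$$
*The rate $2\lambda(\bar F)$ is attained whenever $\Sigma^f_0\ge\bar\Sigma^f_0+I$. By (16), $(\Sigma^f_k,\Sigma^t_k)$ converges in distribution to $(\bar\Sigma^f_0,\bar\Sigma^t_0)$.*

2. *If (D) or (N) fails, and $\mathbb P(Q_0>0)>0$, then $\operatorname{Tr}\Sigma^t_k\to\infty$ in probability.*

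Appendix G contains the proof.

**Remark 4.** When $\mathbb P(Q_0>0)>0$, there is no intermediate behavior. Tightness of $\Sigma^t_k$ along a single subsequence already forces (16). The outcome depends on which sensors are heard and when. It does not depend on the sizes of the nonzero weights, on the measurement covariances, or on the size of the mismatch.

**Remark 5.** For constant parameters, the bound $\lambda(\bar F)\le0$ can be obtained by perturbing $Q^u$ and using the continuity of eigenvalues. Lyapunov exponents need not be continuous, so Appendix F uses the determinant identity (13) instead.

**Remark 6.** Theorem 3 also shows that the unit-circle condition is needed for any bound like (9). If that condition fails, take $\Phi^f_k=\Phi^t_k=\phi I$ and $Q_k=Q^u+\delta I$ with $\delta>0$. Then $\Sigma^f_k$ is bounded, while $\Sigma^t_k$ diverges.

For a constant plant, (D) often reduces to a standard test. Let $\mathcal J=\{j:\mathbb P(w_{j,0}>0)>0\}$, and let $H_{\mathcal J}$ stack the matrices $H_j$, $j\in\mathcal J$.

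**Corollary 2.** *Let Assumption 2 hold with constant $F$, $H_j$ and $Q^u=DD^T$, and let $\mathbb P(Q_0>0)>0$. Assume one of the following.*

- *(a) Each $j\in\mathcal J$ is heard at $n$ consecutive times with positive probability, as happens for i.i.d. topologies.*
- *(b) No ratio of two distinct nonzero eigenvalues of $F$ is a root of unity.*

*Then $\Sigma^t_k$ converges in distribution if and only if $(F,H_{\mathcal J})$ is detectable and $(F,D)$ has no uncontrollable mode on the unit circle.*

Appendix H contains the proof.

### C. The Steady-State Trace

For $s<0$, let $\Gamma_{j,s}=\bar F_{0:s}\bar\Sigma^f_sH_{j,s}^T(R^u_{j,s})^{-1}$. The following quantities involve only nominal data:
$$Z_0=\sum_{s\le0}\bar F_{0:s}^T\bar F_{0:s},\qquad Z_j=\sum_{s<0}w_{j,s}^2\Gamma_{j,s}^T\Gamma_{j,s}\quad(1\le j\le N),$$
$$\beta=\sum_{s<0}\sum_{j=1}^N(w_{j,s}^2-w_{j,s})\operatorname{Tr}(\Gamma_{j,s}R^u_{j,s}\Gamma_{j,s}^T).$$

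**Theorem 4.** *Let Assumption 2, (D) and (N) hold, and let the deviations $\Delta Q$ and $\Delta R_j$ be constant. Then a.s.*
$$\operatorname{Tr}\bar\Sigma^t_0=\operatorname{Tr}\bar\Sigma^f_0+\beta-\operatorname{Tr}(Z_0\Delta Q)-\sum_{j=1}^N\operatorname{Tr}(Z_j\Delta R_j),\tag{17}$$
*and hence*
$$\big|\operatorname{Tr}\bar\Sigma^t_0-\operatorname{Tr}\bar\Sigma^f_0-\beta\big|\le\|Z_0\|_F\|\Delta Q\|_F+\sum_{j=1}^N\|Z_j\|_F\|\Delta R_j\|_F.\tag{18}$$
*If all parameters are constant, the resulting upper bound on $\operatorname{Tr}\bar\Sigma^t_0$ is attained for every choice of the norms $\|\Delta Q\|_F$ and $\|\Delta R_j\|_F$.*

Appendix I contains the proof.

**Remark 7.** Theorem 4 follows the trace computation of [1, Theorem 9], but treats the consensus term $\beta$ as a shift of the center. In [1] that term enters the radius with the signed coefficients $w_j^2-w_j$, where absolute values are needed. For example, take a scalar plant with $F=1$, $H_1=1$, $H_2=0$, $w_1=1/2$ and exact unit covariances. The radius as printed there is then negative.

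## VI. Examples

The following cases are evaluated analytically. In each of them, $R_j=R^u_j=1$ and $Q=I$.

*Case 1: A misleading nominal index.* Let $n=1$, $H_j=1$ and $Q^u=0$ on a fixed graph, so that $\Phi^f_k=N$. Let $F_k$ be i.i.d., equal to $2$ with probability $p$ and to $1/2$ otherwise. Each frozen system satisfies [1, Assumption 3]. Condition (D) holds, and $\chi_F(1)=(2p-1)\log2$.

1. If $p\ne1/2$, Theorem 3 gives exponential convergence.
2. If $p=1/2$, then $\Sigma^t_k\to\infty$ in probability. On the other hand, (5) gives $1/\Sigma^f_k\ge N\sum_{s=0}^{k-1}F_{k:s}^{-2}$. This sum has the law of $\sum_{m=1}^kF_{0:-m}^{-2}$, which diverges a.s. by recurrence of the simple random walk. Hence $\Sigma^f_k\to0$ in probability.

*Case 2: No topology is detectable by itself.* Let $F=\operatorname{diag}(1,2)$, $Q^u=\operatorname{diag}(1,0)$, $H_1=[1\ \ 0]$, $H_2=[0\ \ 1]$ and $H_3=0$. The topology is i.i.d., and node 3 hears sensor 1, sensor 2 or neither, each with positive probability. No frozen topology gives this node detectability, and $(F,D)$ is not stabilizable. Corollary 2 nevertheless gives convergence in distribution, however rarely the two links work.

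*Case 3: Moments with a random plant.* In Case 1, let $F_k$ instead equal $0$ or $2$ with probability $1/2$ each. Then (D) and (N) hold, $\bar\Sigma^f_k=0$ and $\bar F_k=F_k$. The limit $\bar\Sigma^t_0=\sum_{m\ge0}F_{0:-m}^2$ is a.s. finite but has mean $\sum_m2^m=\infty$, whereas $\Sigma^f_k\le4/N$ for $k\ge1$. So the moment comparison of Remark 2 does not extend to random plants under (D) and (N) alone.

## VII. Conclusion

For stationary ergodic, log-integrable parameters, a positive definite initialization and nondegenerate actual process noise, the mismatched CMDF has only two asymptotic behaviors. Its error covariance approaches a stationary process exponentially fast when the node has detectability and the nominal model has no neutral uncontrollable mode. Otherwise it diverges in probability. For a constant nominal plant, Theorem 1 adds a bound that holds under arbitrary switching. Two questions are not settled here: moment criteria for random plants, and the behavior when (D) or (N) fails and $Q_k$ is a.s. singular.

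## Appendix A: Proof of Lemma 2

*Item 1.* Apply Birkhoff's theorem to $\theta$ and $\theta^{-1}$. For each $\epsilon\in(0,1)$, the sum of an integrable stationary sequence over $[k,k+\epsilon|k|]$, or over $[k-\epsilon|k|,k]$, equals $\epsilon|k|$ times its mean plus $o(|k|)$. All three assertions follow, the first two by taking an indicator sequence.

*Item 2.* Choose $K$ with $\mathbb P(g_0\le K)>0$. In the first case, let $\tau\le k$ be the last time with $g_\tau\le K$. By Item 1,
$$g_k\le K+\sum_{t=\tau}^{k-1}h_t=o(|k|).$$
In the second case, use the first such time $\tau\ge k$.

*Item 3.* Finiteness follows from the definition of $\lambda(A)$. If $A_k$ is log-integrable, then
$$1\le C_s\le\max\{1,e^\alpha\|A_s\|\}C_{s+1},$$
and Item 2 applies to $\log C_s$.

In general, choose $\alpha'>\alpha$ with $\lambda(A)<-\alpha'$, and let $\hat C_s$ correspond to $\hat A$ and $\alpha'$. Then
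$$\|A_{k:s}\|\le\|M_k\|\,\|M_s^{-1}\|\,\hat C_se^{-\alpha'(k-s)}.$$
For each $\epsilon\in(0,\alpha'-\alpha)$ there is a finite random $K_\epsilon$ with $\|M_k\|\le K_\epsilon e^{\epsilon|s|+\epsilon(k-s)}$. Thus $C_s\le K_\epsilon e^{\epsilon|s|}\|M_s^{-1}\|\hat C_s$, and $C_s$ is tempered. ∎

## Appendix B: Proof of Lemma 3

Replace $A_k$ and $G_k$ by $\hat A_k$ and $M_{k+1}^{-1}G_kM_{k+1}^{-1}$. This turns $W_0$ into $M_0^{-1}W_0M_0^{-1}$ and preserves both the hypotheses and the conclusions. So assume that $A_k$ is log-integrable.

Let $W_k=W_0\circ\theta^k$. Convergence of the series at time $k$ implies convergence at time $k+1$, with
$$W_{k+1}=A_kW_kA_k^T+G_k.$$
By ergodicity, the series converges a.s. Let $\Theta_k$ be the orthogonal projector onto the range of $W_k$, and let $\Theta_k^\perp=I-\Theta_k$. The last equation gives $A_k\Theta_k=\Theta_{k+1}A_k\Theta_k$.

*The range of $W_k$.* The matrices $B_k=(W_{k+1}^{1/2})^\dagger A_kW_k^{1/2}$ satisfy $\|B_k\|\le1$ and
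$$B_{0:-m}=(W_0^{1/2})^\dagger A_{0:-m}W_{-m}^{1/2}\qquad(m\ge1).$$
Since $A_{0:-m}W_{-m}A_{0:-m}^T$ is a tail of the series, $B_{0:-m}\to0$ a.s. For some $m$, the nonpositive variable $\log\|B_{0:-m}\|$ is therefore negative with positive probability. Lemma 1 gives $\lambda(B)<0$. Next,
$$A_{0:-m}\Theta_{-m}=W_0^{1/2}B_{0:-m}(W_{-m}^{1/2})^\dagger,$$
and the last factor is bounded along a subsequence by Lemma 2-1. The limit defining $\lambda(A\Theta)$ exists, so $\lambda(A\Theta)\le\lambda(B)<0$.

*The kernel of $W_k$.* The log-integrable sequence $\Theta_{k+1}^\perp A_k$ has the products $\Theta_k^\perp A_{k:s}$. Apply the hypothesis to a basis of $\ker W_0$. With positive probability, $\|\Theta_0^\perp A_{0:-m}\|$ then has a negative exponential rate. Hence this sequence also has a negative exponent.

*Combination.* Telescoping the terms $A_{k:s}\Theta_s^\perp A_{s:0}$ over $s$ gives
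$$A_{k:0}=A_{k:0}\Theta_0+\Theta_k^\perp A_{k:0}+\sum_{s=0}^{k-1}(A_{k:s+1}\Theta_{s+1})A_s(\Theta_s^\perp A_{s:0}).$$
Choose $\alpha>0$ such that both exponents are below $-\alpha$. By Lemma 2-3, all terms are at most $e^{-\alpha k+o(k)}$ in norm, uniformly in $s$. Therefore $\lambda(A)\le-\alpha$. ∎

## Appendix C: Proof of Theorem 1

The first inequality in (8) says that, for all $z$ and $v$,
$$\big[z^TXz-(F^Tz-v)^TX(F^Tz-v)-\|z\|^2\big]+\gamma\big[z^TQ^uz+\phi^{-1}\|v\|^2\big]\ge0.\tag{19}$$

*Item 1.* Suppose that $F^Tz=\mu z$ and $D^Tz=0$, with $|\mu|=1$ and a complex $z\ne0$. The Hermitian extension of (19) then equals $-\|z\|^2$ at $(z,0)$, so (8) is infeasible.

Conversely, if there is no such mode, pole placement gives $K$ such that $F_K=F+DK$ has no eigenvalue on the unit circle. For a stable block $B$, the matrix $\sum_{m\ge0}B^m(B^m)^T$ solves $X-BXB^T=I$. For an antistable block, so does $-\sum_{m\ge1}B^{-m}(B^{-m})^T$. Block diagonalization and scaling therefore give a symmetric $X$ with $X-F_KXF_K^T\ge2I$.

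The second bracket in (19) is positive semidefinite, with kernel $\{D^Tz=0,\ v=0\}$. On this kernel $F^Tz=F_K^Tz$, so the first bracket is at least $\|z\|^2$. By Finsler's lemma [28], a form that is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added. Hence (19) holds for all large $\gamma$. So does $\gamma\Sigma^f_0+X\ge0$.

*Item 2.* By (6),
$$G_k:=Q^u+A_k\Sigma^f_k\Phi^f_k\Sigma^f_kA_k^T=\Sigma^f_{k+1}-A_k\Sigma^f_kA_k^T.$$
Take $v=\Phi^f_k\Sigma^f_kA_k^Tz$ in (19). Then $F^Tz-v=A_k^Tz$, and $(\Phi^f_k)^2\le\phi\Phi^f_k$ yields
$$X-A_kXA_k^T+\gamma G_k\ge I.$$
Let $U_k$ be the right side of (9). It follows that
$$U_{k+1}\ge A_kU_kA_k^T+\varepsilon G_k+\delta I.$$
By (6) and (7), $E_k=\Sigma^t_k-\Sigma^f_k$ satisfies
$$\pm(E_{k+1}-A_kE_kA_k^T)=\pm\big(A_k\Sigma^f_k(\Phi^t_k-\Phi^f_k)\Sigma^f_kA_k^T-\Delta Q_k\big)\le\varepsilon G_k+\delta I.$$
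Since $\pm E_0\le\varepsilon\Sigma^f_0\le U_0$, induction proves (9). ∎

## Appendix D: Proof of Corollary 1

The hypotheses give $\Phi^s_k\le\kappa\Phi^f_k$, $\Phi^f_k\le\kappa\Phi^s_k$ and $\kappa^{-2}\Phi^f_k\le\Phi^t_k\le N\kappa\Phi^f_k$.

For large $C$ one has $CQ_k\ge Q^u$, $\Phi^s_k/C\le\Phi^f_k$ and $C\Sigma_0\ge\Sigma^f_0$. Monotonicity and scaling of (3) then give $C\Sigma_k\ge\Sigma^f_k$ by induction.

Next, use (4) with $\Phi=\kappa^2\Phi^f_k$ and $u=\kappa^{-1}(\Phi^f_k)^{1/2}\Sigma^f_kA_k^Tz$. Comparison with (7) shows that
$$\Sigma^t_{k+1}\ge\mathcal R_k(\Sigma^t_k;Q_k,\kappa^2\Phi^f_k)\ge\mathcal R_k(\Sigma^t_k;Q_k,\kappa^3\Phi^s_k).$$
If $C\ge\kappa^3$ and $C\Sigma^t_0\ge\Sigma_0$, induction gives $C\Sigma^t_k\ge\Sigma_k$.

The last inequality in (10) follows from (9), with $\delta=\kappa+\|Q^u\|$ and a sufficiently large $\varepsilon\ge N\kappa$. ∎

## Appendix E: Proof of Proposition 1

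In this and the remaining appendices, $\Phi_k$ means $\Phi^f_k$. Write $A_k=F_k(I+P_k\Phi_k)^{-1}$. The identities
$$I+P_k\Phi_k=(I+\Delta_k\tilde\Phi_k)(I+\bar P_k\Phi_k),$$
$$(I+P_k\Phi_k)^{-1}P_k-\bar P_k(I+\Phi_k\bar P_k)^{-1}=(I+P_k\Phi_k)^{-1}\Delta_k(I+\Phi_k\bar P_k)^{-1}$$
give
$$A_k=\bar F_k(I+\Delta_k\tilde\Phi_k)^{-1},\qquad\Delta_{k+1}=A_k\Delta_k\bar F_k^T.\tag{20}$$

Let $J_k=I+\Delta_0O_k$. Both (12) and (13) are trivial at time $0$. If they hold at time $k$, then
$$(I+\Delta_k\tilde\Phi_k)\bar F_{k:0}=\bar F_{k:0}J_k^{-1}J_{k+1},\qquad\det(I+\Delta_k\tilde\Phi_k)=\det(J_k^{-1}J_{k+1}),$$
where the second equality uses $\det(I+BC)=\det(I+CB)$. This proves (13) at time $k+1$, so $J_{k+1}$ is invertible. The first equality now gives $A_k\bar F_{k:0}J_k^{-1}=\bar F_{k+1:0}J_{k+1}^{-1}$. Together with (20), this proves (12) at time $k+1$.

For the upper bound in (14), let $a=1+\|P_0\|$ and compare with the solution started at $\bar P_0+aI$. By (12),
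$$\Delta_k\le a\bar F_{k:0}(I+aO_k)^{-1}\bar F_{k:0}^T\le aY_k.$$

For the lower bound, let $S=\bar P_0^{1/2}$. Applying (13) to the initial values $(1-\tau)\bar P_0$ gives $\det(I-\tau SO_kS)>0$ for all $\tau\in[0,1]$. Hence $SO_kS\le I$. Comparison with the solution started at $c\bar P_0$ yields
$$\Delta_k\ge-(1-c)\bar F_{k:0}S\big(I-(1-c)SO_kS\big)^{-1}S\bar F_{k:0}^T\ge-c^{-1}\bar F_{k:0}\bar P_0\bar F_{k:0}^T.$$
Finally, $S(I+O_k)S\le(1+\|\bar P_0\|)I$, which is equivalent to $\bar P_0\le(1+\|\bar P_0\|)(I+O_k)^{-1}$. ∎

## Appendix F: Proof of Theorem 2

Put $b_k=2+\|F_k\|+\|\Phi_k\|+\|Q^u_k\|$. By Assumption 2, $\mathbb E\log b_0<\infty$.

**Step 1: A stationary solution with added noise.** Start the recursion $P\mapsto\mathcal R_k(P)+I$ from $0$ at time $-r$. Its value at time $0$ is nondecreasing in $r$, and we show that it is a.s. bounded. By (4), it suffices to find, for each $z_0$, inputs $u_t$ such that
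$$z_t=F_t^Tz_{t+1}-\Phi_t^{1/2}u_t\quad(t<0),\qquad\sum_{t<0}\big(b_t\|z_{t+1}\|^2+\|u_t\|^2\big)<\infty.\tag{21}$$

The kernel of $\Lambda_s=\sum_{t=s}^{s+m-1}F_{t:s}^T\Phi_tF_{t:s}$ contains $\mathcal N_s$ and equals it for large $m$. So there are constants $m\ge1$ and $\epsilon\in(0,1]$ for which the event $\Lambda_s\ge\epsilon(I-\Pi_s)$ has positive probability. Call such times $s$ good. At a good time, $\Lambda_s\Lambda_s^\dagger=I-\Pi_s$ and $\|\Lambda_s^\dagger\|\le1/\epsilon$.

Let $t_0=0$, and let $t_{j+1}$ be the last good time not exceeding $t_j-m$. On the block $s=t_{j+1}\le t<t_j$, put $\zeta=F_{t_j:s}^Tz_{t_j}$ and
$$u_t=\Phi_t^{1/2}F_{t:s}\Lambda_s^\dagger\zeta\quad(s\le t<s+m),\qquad u_t=0\quad\text{otherwise}.$$
Then $z_s=\zeta-\Lambda_s\Lambda_s^\dagger\zeta=\Pi_s\zeta$. The invariance of the subspaces $\mathcal N_k$ gives, by induction,
$$z_{t_j}=\Pi_{t_j}F_{0:t_j}^Tz_0\qquad(j\ge1).$$
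By (D), these vectors decay exponentially in $|t_j|$.

Let $B_j$ be the product of the $b_t$ over the block. It bounds the block length and the norms of all $\Phi_t^{1/2}$ and all transition matrices within the block. On the block, therefore,
$$\|u_t\|\le\epsilon^{-1}B_j^3\|z_{t_j}\|,\qquad\|z_{t+1}\|\le2\epsilon^{-1}B_j^6\|z_{t_j}\|.$$
The block contributes at most $5\epsilon^{-2}B_j^{14}\|z_{t_j}\|^2$ to (21). Lemma 2-1 gives $\log B_j=o(|t_j|)$, so the sum is finite.

Letting $r\to\infty$ yields a stationary $P^+_k\ge0$ with $P^+_{k+1}=\mathcal R_k(P^+_k)+I$. Since $1+\|P^+_{k+1}\|\le b_k^2(1+\|P^+_k\|)$, Lemma 2-2 shows that $P^+_k$ is tempered.

**Step 2: Proof of Item 1.** Define the stationary sequences
$$P^{[m]}_k=\mathcal R_{k-1}\circ\cdots\circ\mathcal R_{k-m}(P^+_{k-m}),\qquad m\ge0.$$
Because $P^{[1]}_k=P^+_k-I$, they decrease in $m$. Their limit $\bar\Sigma^f_k=\bar P_k$ is a tempered stationary solution of (5), and $\bar P_k+I\le P^+_k$. Use it as the reference solution in (11).

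By (12), the solution started at $\bar P_0+I$ is $\bar P_k+Y_k$. The solution started at $P^+_0$ is $P^{[k]}_k$. Hence
$$0\le Y_k\le P^{[k]}_k-\bar P_k.\tag{22}$$
The right side has the law of $P^{[k]}_0-\bar P_0$, which tends to zero a.s. So $Y_k\to0$ in probability.

Both initializations in Assumption 2 satisfy $\Sigma^f_0\ge c\bar P_0$ for some random $c\in(0,1]$. For the second one, this follows from $\bar P_0\le F_{-1}\bar P_{-1}F_{-1}^T+Q^u_{-1}$. Item 1 now follows from (14).

**Step 3: Proof of Item 2.** From $\bar F_k=F_k-\bar F_k\bar P_k\Phi_k$ and (6), one has
$$\bar F_k\bar F_k^T\le2\|F_k\|^2I+2\|\Phi_k\|\bar P_{k+1},\qquad\bar F_k\bar P_k\bar F_k^T\le\bar P_{k+1}.$$
With $M_k=(I+\bar P_k)^{1/2}$, these give
$$\|M_{k+1}^{-1}\bar F_kM_k\|^2\le1+2\|F_k\|^2+2\|\Phi_k\|.$$
Thus $\bar F_k$ is regular.

The function $g_t(P)=\log\det(I+P\Phi_t)$ is nonnegative and nondecreasing in $P\ge0$. We first show that $\mathbb Eg_0(P^+_0)<\infty$. With $P'=(I+P^+_t\Phi_t)^{-1}P^+_t$,
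$$\det(I+P^+_t\Phi_t)\det(I+P')=\det\big(I+P^+_t(I+\Phi_t)\big)\le b_t^n\det(I+P^+_t),$$
$$\det(I+P^+_{t+1})\le b_t^n\det(I+F_tP'F_t^T)\le b_t^{3n}\det(I+P').$$
Taking logarithms and summing gives
$$\sum_{t=0}^{k-1}g_t(P^+_t)\le\log\det(I+P^+_0)+4n\sum_{t=0}^{k-1}\log b_t.$$
Birkhoff's theorem for nonnegative functions yields $\mathbb Eg_0(P^+_0)\le4n\,\mathbb E\log b_0<\infty$.

Now apply (13) with $\Delta_0=I$. By (22), $\bar P_t+Y_t\le P^{[m]}_t$ for $t\ge m$. Hence, for every $m$, a.s.
$$\limsup_{k\to\infty}\tfrac1k\log\det(I+O_k)\le\mathbb E\big[g_0(P^{[m]}_0)-g_0(\bar P_0)\big].$$
The right side tends to zero by dominated convergence. Therefore $\|I+O_k\|\le\det(I+O_k)=e^{o(k)}$. Finally,
$$\|\bar F_{k:0}\|^2\le\|Y_k\|\,\|I+O_k\|\le\|P^+_k\|\,\|I+O_k\|\le e^{o(k)},$$
so $\lambda(\bar F)\le0$.

**Step 4: (N) implies $\lambda(\bar F)<0$.** Let $G_k=Q^u_k+\bar F_k\bar P_k\Phi_k\bar P_k\bar F_k^T$. Iterating (6) gives
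$$W_0=\sum_{s\le0}\bar F_{0:s}G_{s-1}\bar F_{0:s}^T\le\bar P_0.$$
Take $z\in\ker W_0$, and put $z_s=\bar F_{0:s}^Tz$. For $s<0$, the equality $z_{s+1}^TG_sz_{s+1}=0$ gives $Q^u_sz_{s+1}=0$ and $\Phi_s\bar P_sz_s=0$. Hence
$$F_s^Tz_{s+1}=(I+\Phi_s\bar P_s)z_s=z_s.$$
It follows that $z\in\mathcal U$ and $\chi_F(z)=\chi_{\bar F}(z)\le0$. By (N), this rate is negative. Lemma 3 gives $\lambda(\bar F)<0$.

**Step 5: $\lambda(\bar F)<0$ implies (N).** Choose $\alpha>0$ with $\lambda(\bar F)<-\alpha$. The stationary series
$$\Xi_t=\sum_{k\ge t}e^{2\alpha(k-t)}\bar F_{k:t}^T(I+\tilde\Phi_k)\bar F_{k:t}$$
converges a.s., and $\Xi_t=I+\tilde\Phi_t+e^{2\alpha}\bar F_t^T\Xi_{t+1}\bar F_t$. Fix $K>0$ such that $\|\bar P_t\|\,\|\Xi_t\|\le K$ has positive probability, and now call such times $t$ good.

Take any $z\in\mathcal U$. For $t\le0$, set
$$z_t=F_{0:t}^Tz,\qquad v_t=\tilde\Phi_t^{1/2}\bar P_tz_t,\qquad p_t=z_t^T\bar P_tz_t,\qquad r_t=z_t^T\Xi_t^{-1}z_t.$$
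Use $(I+\Phi_t\bar P_t)^{-1}=I-\tilde\Phi_t\bar P_t$, the recursion (5) and $Q^u_tz_{t+1}=0$. For $t<0$ they give
$$z_t=\bar F_t^Tz_{t+1}+\tilde\Phi_t^{1/2}v_t,\qquad p_t=p_{t+1}+\|v_t\|^2.\tag{23}$$
By (23), the equation for $\Xi_t$ and the Cauchy–Schwarz inequality,
$$(x^Tz_t)^2\le(x^T\Xi_tx)\big(e^{-2\alpha}r_{t+1}+\|v_t\|^2\big)\quad\text{for all }x.$$
Taking $x=\Xi_t^{-1}z_t$ gives $r_t\le e^{-2\alpha}r_{t+1}+\|v_t\|^2$. With $S_t=\sum_{s=t}^0r_s$, summation yields
$$(1-e^{-2\alpha})S_t\le r_0+p_t.\tag{24}$$
At good times, $p_t\le Kr_t$. There are two cases as $t\to-\infty$.

If $S_t$ is bounded, then $r_t\to0$, so $p_t\to0$ along good times. By (23), $p_t\ge0$ does not decrease as $t$ decreases. Hence all $p_t$ and $v_t$ vanish. Thus $z_t=\bar F_{0:t}^Tz$ and $\chi_F(z)<0$.

If $S_t\to\infty$, let $c=(1-e^{-2\alpha})/(2K)$. By (24), $r_t\ge cS_t$ at all sufficiently negative good times. At those times, $S_t=S_{t+1}+r_t\ge(1+c)S_{t+1}$. Good times have positive density, so $S_t$ grows exponentially. Since $\|z_t\|^2\ge r_t\ge cS_t$ at those times, $\chi_F(z)>0$.

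In both cases $\chi_F(z)\ne0$, and the exceptional null set does not depend on $z$. ∎

## Appendix G: Proof of Theorem 3

Whenever (D) holds, write $\bar P_k=\bar\Sigma^f_k$ and $\Delta_k=\Sigma^f_k-\bar P_k$.

*Item 1.* By Theorem 2, $\lambda(\bar F)<0$. Fix $\alpha>0$ with $\lambda(\bar F)<-\alpha$. Lemma 2-3 gives $\|\bar F_{k:s}\|\le C_se^{-\alpha(k-s)}$ with $C_s$ tempered. The sequence $G^t_k=Q_k+\bar F_k\bar P_k\Phi^t_k\bar P_k\bar F_k^T$ is also tempered. Hence
$$\bar\Sigma^t_k=\sum_{s\le k}\bar F_{k:s}G^t_{s-1}\bar F_{k:s}^T\tag{25}$$
converges, is stationary and tempered, and solves (15). The difference of two stationary solutions is stationary and tends to zero a.s., so it vanishes.

By (14), $\|\Delta_k\|=O(e^{-2\alpha k})$. By (20) and temperedness, $\|A_k-\bar F_k\|\le e^{-2\alpha k+o(k)}$. Define the norms
$$|x|_s=\sup_{k\ge s}e^{\alpha(k-s)}\|\bar F_{k:s}x\|.$$
They satisfy $\|x\|\le|x|_s\le C_s\|x\|$ and $|\bar F_sx|_{s+1}\le e^{-\alpha}|x|_s$. Therefore
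$$|A_sx|_{s+1}\le\big(e^{-\alpha}+C_{s+1}\|A_s-\bar F_s\|\big)|x|_s.$$
The perturbation terms are summable over $s\ge0$. So, for a finite random $K$,
$$\|A_{k:s}\|\le KC_se^{-\alpha(k-s)}\qquad(k\ge s\ge0).$$

By (7) and (15), $E_k=\Sigma^t_k-\bar\Sigma^t_k$ satisfies $E_{k+1}=A_kE_kA_k^T+\xi_k$, where
$$\xi_k=A_k(\bar\Sigma^t_k+\Sigma^f_k\Phi^t_k\Sigma^f_k)A_k^T-\bar F_k(\bar\Sigma^t_k+\bar P_k\Phi^t_k\bar P_k)\bar F_k^T.$$
After expansion, each term of $\xi_k$ contains a factor $\Delta_k$ or $A_k-\bar F_k$, and its remaining factors grow subexponentially. Thus $\|\xi_k\|\le e^{-2\alpha k+o(k)}$, and
$$\|E_k\|\le\|A_{k:0}\|^2\|E_0\|+\sum_{s=1}^k\|A_{k:s}\|^2\|\xi_{s-1}\|\le e^{-2\alpha k+o(k)}.$$
Letting $\alpha$ increase to $-\lambda(\bar F)$ proves (16).

If $\Sigma^f_0\ge\bar P_0+I$, then $\Delta_k\ge Y_k\ge\bar F_{k:0}\bar F_{k:0}^T/\|I+O_k\|$. Since $O_k$ is bounded, the rate $2\lambda(\bar F)$ is attained.

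*Item 2.* By (7),
$$\Sigma^t_k\ge\sum_{s=1}^kA_{k:s}Q_{s-1}A_{k:s}^T.\tag{26}$$

Suppose first that (D) fails. For $x\in\mathcal N_s$ one has $\Phi_sx=0$, so $A_sx=F_sx\in\mathcal N_{s+1}$. Hence $A_{k:s}\Pi_s=F_{k:s}\Pi_s$. Let $q_s$ be the smallest eigenvalue of $Q_s$. Then (26) gives
$$\Sigma^t_k\ge\sum_{s=1}^kq_{s-1}F_{k:s}\Pi_sF_{k:s}^T.$$
The right side has the law of the $k$th partial sum of
$$W_0=\sum_{s\le0}q_{s-1}F_{0:s}\Pi_sF_{0:s}^T.$$
This is the series of Lemma 3 for the sequence $F_k\Pi_k$, with $G_k=q_k\Pi_{k+1}$.

Assume that it converges with positive probability, and hence a.s. On the event $q_{-1}>0$, every $z\in\ker W_0$ has $\Pi_0z=0$, so
$$(F_{-1}\Pi_{-1})^Tz=\Pi_{-1}F_{-1}^T\Pi_0z=0.$$
Lemma 3 then gives (D), a contradiction. So the traces of the partial sums tend to infinity a.s., and $\operatorname{Tr}\Sigma^t_k\to\infty$ in probability.

Suppose next that (D) holds and (N) fails. Theorem 2 gives $\lambda(\bar F)=0$. Let
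$$W^{(m)}_k=\sum_{s=k-m}^k\bar F_{k:s}Q_{s-1}\bar F_{k:s}^T.$$
If $W^{(m)}_0$ converged with positive probability, it would converge a.s., and its limit would be nonsingular on the event $Q_{-1}>0$. Lemma 3 would give $\lambda(\bar F)<0$. Hence $\operatorname{Tr}W^{(m)}_0\to\infty$ a.s.

By Theorem 2-1, (20) and stationarity, $A_k-\bar F_k\to0$ in probability. For fixed $m$, the sum of the last $m+1$ terms of (26) therefore differs from $W^{(m)}_k$ by a matrix that tends to zero in probability. Consequently, for every constant $K$,
$$\liminf_{k\to\infty}\mathbb P(\operatorname{Tr}\Sigma^t_k>K)\ge\mathbb P\big(\operatorname{Tr}W^{(m)}_0>K+1\big).$$
The right side tends to $1$ as $m\to\infty$. ∎

## Appendix H: Proof of Corollary 2

By Theorem 3 and Remark 3, it suffices to show that (D) is equivalent to detectability of $(F,H_{\mathcal J})$. Let $\mathcal N^*$ be the unobservable subspace of this pair. The kernel of $\Phi_k$ is the intersection of the kernels of the $H_j$ heard at time $k$. Hence $\mathcal N^*\subseteq\mathcal N_0$ a.s., and (D) implies detectability.

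Conversely, take $x\in\mathcal N_0$ and $j\in\mathcal J$. In case (a), Lemma 2-1 shows that $H_jF^kx=0$ at $n$ consecutive times. By the Cayley–Hamilton theorem, this persists at all later times.

In case (b), each entry of $H_jF^kx$, $k\ge n$, is a linear recurrence sequence with infinitely many zeros. Its characteristic roots are nonzero eigenvalues of $F$. By the Skolem–Mahler–Lech theorem [29, Ch. 2], such a sequence vanishes identically when no ratio of distinct roots is a root of unity. (This theorem was applied to observability under data losses in [30].)

In both cases $F^kx\in\mathcal N^*$ for large $k$. Under detectability, $F^kx$ thus decays exponentially for every $x\in\mathcal N_0$, which gives (D). ∎

## Appendix I: Proof of Theorem 4

All the series converge a.s., since $\bar F_{0:s}$ decays exponentially and the other factors are tempered. For the same reason, $\bar F_{0:s}\bar\Sigma^f_s\bar F_{0:s}^T\to0$ as $s\to-\infty$. Iterating (6) therefore represents $\bar\Sigma^f_0$ by the series (25), with $Q^u$ and $\Phi^f$ in place of $Q$ and $\Phi^t$. Subtraction gives
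$$\bar\Sigma^t_0-\bar\Sigma^f_0=-\sum_{s\le0}\bar F_{0:s}\Delta Q\bar F_{0:s}^T+\sum_{s<0}\sum_{j=1}^N\Gamma_{j,s}\big[(w_{j,s}^2-w_{j,s})R^u_{j,s}-w_{j,s}^2\Delta R_j\big]\Gamma_{j,s}^T.$$
Taking traces proves (17), and the Cauchy–Schwarz inequality proves (18).

For constant parameters, choose $\Delta Q$ and $\Delta R_j$ as the nonpositive multiples of $Z_0$ and $Z_j$ with the prescribed norms. If $Z_j=0$, take a nonpositive multiple of $I$. Then $Q\ge Q^u$ and $R_j\ge R^u_j$ are valid covariances, and the upper bound holds with equality. ∎
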